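# Seeding $k$-means from a Read-Only Disk: A Nearly Tight Trade-Off Between Accesses and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Agrawal and Jaiswal (2025) perform $k$-means++ seeding in time $\tilde O(\beta k^2d)$ after building a tree of squared norms, where $\beta$ is the optimal $1$-means cost divided by the optimal $k$-means cost. They ask whether the dependence on $\beta$ can be improved, and propose minimizing disk accesses when the data does not fit in memory. We study both questions when the data and the norm tree lie on a read-only disk, the centers go to a write-only stream, and random bits can be re-read.

We prove that every $\alpha$-approximation algorithm with $s$ bits of memory needs $\Omega\big(\frac{\beta k}{\alpha}(1+\frac ks)\big)$ accesses. This holds for large enough datasets in dimension $\Omega(\log k)$, whenever $k$ and $\beta/\alpha$ exceed a constant. It uses no hardness assumption and allows arbitrary computation on the coordinates.

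We also give a rejection sampler that need not store its centers. For any $M$ above a constant times $\log(n/\varepsilon)$, it keeps $M$ points in memory and makes $\tilde O(\beta k(1+k/M))$ expected accesses. It is $O(\log k)$-competitive in expectation, up to an additive $\varepsilon$ times the variance. Here $\tilde O$ hides powers of $\log(n/\varepsilon)$. In dimension $\Theta(\log k)$, the two bounds agree up to logarithmic factors.

## 1 Introduction

In the $k$-means problem we are given a list $\mathcal X$ of $n$ points in $\mathbb R^d$, and we seek a set $S$ of $k$ centers with small cost
$$\Delta(\mathcal X,S)=\sum_{x\in\mathcal X}\min_{c\in S}\|x-c\|^2 .$$
We write $\Delta_k$ for the optimal cost. Thus $\Delta_1$ is the unnormalized variance, and we set $\beta(\mathcal X)=\Delta_1/\Delta_k$.

**$k$-means++ and rejection sampling.** The seeding of Arthur and Vassilvitskii (2007) draws each new center with probability proportional to its squared distance from the earlier ones. Its expected cost is $O(\log k)\Delta_k$. The algorithm RS-$k$-means++ of Shah et al. (2025) produces the same distribution without repeated scans. It proposes points according to their squared norms and tests each proposal against the stored centers. About $\beta k$ proposals are needed, and each takes up to $k$ distance computations.

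**Room for improvement.** That paper closes with two directions: a better dependence on $\beta$, and a version for data on disk that minimizes the number of accesses. Shah et al. (2026) later brought the running time below quadratic in $k$ by storing the centers in a nearest neighbor structure. So $\beta k^2$ is not a lower bound on time.

We show that, on a read-only disk, it is essentially the optimal *product of accesses and memory*, for every memory size from polylogarithmic up to $k$. RS-$k$-means++ lies at one end of this trade-off. At the other end is a sampler that holds only logarithmically many points.

## 2 Our Results

In our model, the centered dataset is stored on a read-only disk in blocks of $B$ points, together with the norm tree of Shah et al. (2025). Centers are written to a stream that cannot be read back. A random tape can be read and re-read for free. Section 3.1 gives the details.

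**A lower bound for all algorithms.** Our main theorem allows additive error, extra centers, and centers that are not data points.

**Theorem 2.1 (Main Theorem).** *There is an absolute constant $C$ with the following property. Let $k\ge C$, let $\alpha,\beta,\gamma,s\ge1$, let $\varepsilon\ge0$, and let $d\ge C\log(\gamma k)$. Suppose that*
$$K:=\min\Big\{\frac nB,\ \frac{\beta k}{\alpha},\ \frac k\varepsilon\Big\}\ \ge\ C\gamma k .$$
*Consider an algorithm in the above model that has $s$ bits of memory and outputs a set $S$ of at most $\gamma k$ centers. Suppose that on every centered dataset of $n$ points in $\mathbb R^d$ with $\beta(\mathcal X)\le\beta$,*
$$\Pr\big[\Delta(\mathcal X,S)\le\alpha\Delta_k+\varepsilon\Delta_1\big]\ge\tfrac12 .$$
*Then on some such dataset its expected number of accesses is at least*
$$\frac KC\Big(1+\frac{k}{\gamma s}\Big).$$

For $\gamma=1$, the three terms of $K$ give access–memory products of $\Omega(nk/B)$, $\Omega(\beta k^2/\alpha)$ and $\Omega(k^2/\varepsilon)$ in their respective ranges. By Markov's inequality, the theorem also applies to guarantees in expectation.

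**A matching algorithm.** From now on, $\tilde O$ hides powers of $\log(n/\varepsilon)$.

**Theorem 2.2.** *There is an absolute constant $C'$ with the following property. Let $2\le k\le n$, $\varepsilon\in(0,1)$ and $M\ge C'\log(n/\varepsilon)$. In the same model, algorithm* Local-RS *stores at most $M$ points and $O(M)$ further numbers. It outputs a set $S$ of at most $k$ data points with*
$$\mathbb E[\Delta(\mathcal X,S)]\le O(\log k)\,\Delta_k+\varepsilon\Delta_1 .$$
*Its expected number of accesses, even for $B=1$, is*
$$\tilde O\Big(\min\Big\{n,\ \beta(\mathcal X)k,\ \frac k\varepsilon\Big\}\cdot\Big(1+\frac kM\Big)\Big).$$

The algorithm does not need to know $\beta(\mathcal X)$. Given any upper bound $\bar\beta$ on it, the choice $\varepsilon=1/(2\bar\beta)$ makes the guarantee purely multiplicative, and $\bar\beta$ enters only through logarithms.

To compare the theorems, take $\gamma=1$, $\alpha=\Theta(\log k)$ and $d=\Theta(\log k)$, and count each stored number as a word of logarithmic size. In the range $K\ge Ck$, the bounds then agree up to logarithmic factors when $B=1$. They also agree for every $B$ with $n/B\ge\min\{\beta k,k/\varepsilon\}$.

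### 2.1 Overview of Our Techniques

**Lower bound.** We hide equally many light and heavy clusters in a long array. A good solution must include many light clusters. However, a cluster met during a short burst of accesses is much more likely to be heavy. An exchange argument shows that this bias holds jointly for all the clusters met in the burst. Consequently, $s$ bits of memory gain only $O(s)$ light clusters per burst beyond what guessing gives, and $\Omega(k/s)$ bursts are needed.

**Algorithm.** A sampler that has forgotten its centers must recompute earlier decisions, which depend on still earlier ones. We change the acceptance test so that this recursion is small, at the price of a constant factor in the sampling weights. Each proposal gets a scale. Within a scale, the dependencies are dominated by a subcritical birth–death process. Across scales, at most one proposal per scale matters. A cheap filter leaves only $\tilde O(k)$ proposals to be decided, and these share their accesses in batches.

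### 2.2 Scope of the Results

The lower bound needs a restriction on preprocessing, since unrestricted preprocessing could store the answer. We allow the preprocessing of Shah et al. (2025), and in fact any index computed from the norms. Writable disk space counts as memory.

Local-RS does not reproduce the exact $k$-means++ distribution, and its constants are large. Its purpose is to show that the lower bound is nearly tight.

### 2.3 Comparison with Related Work

**Fast seeding.** Bachem et al. (2016), Cohen-Addad et al. (2020) and Shah et al. (2025, 2026) all keep the chosen centers in memory. Our Lemma 6.1 is a version of the analyses of monotone approximate distances by Cohen-Addad et al. (2020) and Shah et al. (2026). It uses the potential of Dasgupta (2013), and we include its proof for completeness. A continuous-time view of $k$-means++ appears in Makarychev et al. (2020).

**Lower bounds for clustering.** Mettu and Plaxton (2004) prove an $\Omega(nk)$ time bound for constant-factor approximation in general metrics. It does not apply when coordinates can be read and hashed. Space bounds for streaming and sketching (Cohen-Addad et al., 2023; Zhu et al., 2024) concern summaries of the input, whereas our algorithms may revisit it at will. We know of no earlier access–memory trade-off for approximate $k$-means with random access.

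**Time–space trade-offs.** Cutting a computation into phases and taking a union bound over memory states is the method of Borodin and Cook (1982). The closest application is Beame's (1991) quadratic bound for listing the elements that occur exactly once. McKay and Williams (2019) extend his strategy to random oracles. Our light clusters play the role of Beame's unique elements. The difference is that a clustering algorithm may be wrong about most of its outputs, so we must bound its advantage over guessing.

**Local simulation.** Evaluating a random greedy process by exploring earlier elements is an idea of Nguyen and Onak (2008). Our backward search resembles the clan-of-ancestors method of Ferrari et al. (2002). Nets at geometrically spaced scales are standard; see Krauthgamer and Lee (2004).

*Table 1: Accesses after preprocessing, for large $n$ and under the hypotheses of the theorems.*

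| Approach | Memory | Accesses | Guarantee |
|---|---|---|---|
| Shah et al. (2025) | $O(k)$ points | $\tilde O(\beta k)$ | $O(\log k)\Delta_k$ |
| Theorem 2.2 | $M$ points | $\tilde O(\beta k+\beta k^2/M)$ | $O(\log k)\Delta_k+\varepsilon\Delta_1$ |
| Theorem 2.1 | $s$ bits | $\Omega((\beta k+\beta k^2/s)/\alpha)$ | $\alpha\Delta_k$ |

## 3 Preliminaries

Datasets may contain repeated points, and they are centered at their mean. We use two facts from Arthur and Vassilvitskii (2007, Lemmas 3.1 and 3.2).

**Lemma 3.1.** *Let $\mathcal P$ be a nonempty finite list of points with $1$-means cost $\Delta_1(\mathcal P)$.*

1. *If $z$ is uniform in $\mathcal P$, then $\mathbb E[\Delta(\mathcal P,z)]=2\Delta_1(\mathcal P)$.*
2. *If $S\neq\emptyset$ and $z\in\mathcal P$ is drawn with probability $\Delta(z,S)/\Delta(\mathcal P,S)$, then $\mathbb E[\Delta(\mathcal P,S\cup\{z\})]\le8\Delta_1(\mathcal P)$.*

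### 3.1 The Disk Model

The *norm tree* is a balanced binary tree whose leaves hold the values $\|x\|^2$ and whose inner nodes hold subtree sums. An *access* reads one block of $B$ consecutive points or one block of the tree. For any fixed $c$, a point can be drawn with probability proportional to $\|x\|^2+\|c\|^2$ in $O(\log n)$ accesses, by mixing a descent of the tree with a uniform choice.

An algorithm with $s$ bits of memory is in one of $2^s$ states between accesses. The next address is an arbitrary function of the state, the random tape and the number of accesses so far. The next state and the emitted centers are arbitrary functions of these and of the block just read.

For the upper bound, we assume exact arithmetic and a tape of independent uniform numbers in $[0,1]$.

## 4 The Lower Bound

We take $C$ sufficiently large and set
$$m=\Big\lfloor\frac{k-3}4\Big\rfloor,\qquad L=\lceil800\gamma\rceil,\qquad R=(L+2)m,\qquad N=\Big\lfloor\frac K{2000}\Big\rfloor .$$
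Then $m\ge\max\{150,k/5\}$, $R\ge k$ and $N\ge(L+1)m\ge k$.

Choose a uniformly random pair of disjoint $m$-subsets $A,H$ of $[R]=\{1,\dots,R\}$. Their elements are the *light* and the *heavy* labels. Given $(A,H)$, fill $N$ cells independently. A cell receives each light label with probability $1/N$ and each heavy label with probability $L/N$. Otherwise it is *blank*.

### 4.1 Some Useful Lemmas

A *transcript* specifies the contents of some cells. We consider only transcripts of positive probability. A label is *seen* if it occurs in the transcript.

**Lemma 4.1.** *Given any transcript $\pi$, each unseen label is light with probability at most $1/L$. If at most $m/2$ labels are seen, then for every $J\subseteq[R]$,*
$$\Pr[J\subseteq A\mid\pi]\le(2/L)^{|J|}.$$

*Proof.* The probability of a blank does not depend on $(A,H)$. Hence the posterior weight of $(A,H)$ is zero unless $A\cup H$ contains all seen labels. If it does, the weight is proportional to $L^h$, where $h$ counts the cells of $\pi$ whose label is in $H$.

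Condition further on an event $J'\subseteq A$ of positive probability. Fix $v\notin J'$, and let $p$ be the conditional probability that $v\in A$. Both exchanges below preserve $J'\subseteq A$, and each produces any given pair in at most $m$ ways.

- Suppose $v$ is unseen. Replace it in $A$ by one of the $Lm$ labels outside $A\cup H$. The weight is unchanged, so $p\cdot Lm\le m$.
- Suppose $v$ is seen and at most $m/2$ labels are seen. Swap $v$ with one of the at least $m/2$ unseen labels of $H$. The weight grows by a factor of at least $L$, so $p\cdot Lm/2\le m$.

The first claim is the case $J'=\emptyset$. The second follows by adding the elements of $J$ one at a time. ∎

Define the *excess* of a set $O\subseteq[R]$ by
$$\operatorname{ex}(O)=|O\cap A|-4|O|/L .$$
Let $q=\lfloor N/(12(L+1))\rfloor$. Then $q\ge1$ and $q=\Omega(N/\gamma)$.

**Lemma 4.2.** *Let $s\le m/4$. Fix at most $2^s$ deterministic decision trees, each of which reads at most $q$ cells and outputs a subset of $[R]$. The expected maximum excess of their outputs is at most $s+3$.*

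*Proof.* Consider one tree, with output $O$. Given $(A,H)$, each newly read cell is a fresh sample. The number of non-blank cells read is therefore dominated by a binomial variable of mean $q(L+1)m/N\le m/12$. By the Chernoff bound, it exceeds $m/2$ with probability at most $2^{-m/2}$.

At a leaf whose transcript $\pi$ has at most $m/2$ seen labels, $O$ is fixed, and Lemma 4.1 gives
$$\mathbb E\big[2^{|O\cap A|}\mid\pi\big]=\sum_{J\subseteq O}\Pr[J\subseteq A\mid\pi]\le(1+2/L)^{|O|}\le2^{4|O|/L}.$$
Markov's inequality now yields $\Pr[\operatorname{ex}(O)>t]\le2^{-t}+2^{-m/2}$.

No excess is larger than $m$. By a union bound over the trees, the expected maximum is at most
$$\int_0^m\min\{1,2^{s-t}\}\,dt+m2^{s-m/2}\le s+3 .\qquad∎$$

### 4.2 The Hard Dataset

Fix unit vectors $z_0,\dots,z_R\in\mathbb R^d$ with $|\langle z_i,z_j\rangle|\le1/2$ for $i\neq j$. They exist because $d\ge C\log(\gamma k)$: scaled random sign vectors work, by Hoeffding's inequality and a union bound. Any two of the points $\pm z_i$ are at distance at least $1$.

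Let $\sigma^2=B/(160\alpha)$, and build $\mathcal X$ as follows.

- For each cell in turn, write one block of copies of $z_v$ and one block of copies of $-z_v$. Here $v$ is the label of the cell, with $v=0$ for a blank.
- Append the $2k$ points $\pm\sigma z_1,\dots,\pm\sigma z_k$.
- Fill the remaining positions with the origin. This is possible since $2BN+2k\le n$.

The mean is zero, and the norm at each position is independent of the cells. So the norm tree carries no information, and each access reveals at most one cell.

A center *names* $v\in[R]$ if it is at distance less than $1/2$ from $z_v$ or from $-z_v$. Each center names at most one label.

**Lemma 4.3.** *Every such dataset has $\beta(\mathcal X)\le\beta$. If $\Delta(\mathcal X,S)\le\alpha\Delta_k+\varepsilon\Delta_1$, then $S$ names all but at most $m/4$ of the labels that occur in the cells.*

*Proof.* We have $\Delta_1=2BN+2k\sigma^2\le3BN$. The origin, $\pm z_0$ and the points $\pm z_v$ for $v\in A\cup H$ form $4m+3\le k$ centers, so $\Delta_k\le2k\sigma^2$.

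Any center is at distance less than $\sigma/2$ from at most one of the $2k$ appended points. Hence $\Delta_k\ge k\sigma^2/4$, and
$$\beta(\mathcal X)\le1920\,\alpha N/k\le\beta .$$

Since $\varepsilon N\le k/2000$, we also have
$$\alpha\Delta_k+\varepsilon\Delta_1\le\frac{Bk}{80}+\frac{3Bk}{2000}\le\frac{Bk}{40}\le\frac{Bm}8 .$$
A label that occurs but is not named costs at least $2B\cdot\frac14=B/2$. So there are at most $m/4$ such labels. ∎

### 4.3 Main Analysis

*Proof of Theorem 2.1.* Suppose the algorithm makes at most $Q$ expected accesses on each of our datasets. Stop it if it attempts more than $10Q$ accesses. This happens with probability at most $0.1$.

Given $(A,H)$, each light label occurs with probability $1-(1-1/N)^N\ge0.63$, and these events are negatively correlated. By Chebyshev's inequality and $m\ge150$, at least $m/2$ light labels occur with probability at least $0.9$.

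Let $Y$ be the number of light labels named by the stopped algorithm. By Lemma 4.3, $Y\ge m/4$ with probability at least $0.5-0.1-0.1$. Therefore
$$\mathbb E[Y]\ge 3m/40. \tag{1}$$
Fix a random tape for which (1) holds.

**A bound for every $s$.** The expected number of light labels seen is at most $10Qm/N$. By Lemma 4.1, the expected number of unseen light labels named is at most $\gamma k/L\le m/160$. Comparing with (1) gives
$$Q\ge N/200. \tag{2}$$
If $s>m/160$, then $k/(\gamma s)\le800$, and (2) proves the theorem.

**A bound for $s\le m/160$.** Cut the run into at most $10Q/q+1$ phases of at most $q$ accesses each. Let $O_j$ be the set of labels named in phase $j$. Since $\sum_j|O_j|\le\gamma k$,
$$Y\le\sum_j|O_j\cap A|\le\frac{4\gamma k}L+\sum_j\operatorname{ex}(O_j)\le\frac m{40}+\sum_j\operatorname{ex}(O_j).$$

Each of the $2^s$ possible starting states of phase $j$ determines a decision tree of depth at most $q$, and $O_j$ is the output of one of these trees. Lemma 4.2 gives $\mathbb E[\operatorname{ex}(O_j)]\le s+3\le4s$. Together with (1), this yields
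$$\frac{10Q}q+1\ge\frac m{80s}\ge2 .$$
Hence $Q\ge qm/(1600s)=\Omega(Nk/(\gamma s))$. Combining this with (2) proves the theorem. ∎

## 5 Rejection Sampling Without Stored Centers

Assume $\Delta_1>0$, as otherwise one center suffices. Choose $c_1\in\mathcal X$ uniformly, and put
$$g(x)=2(\|x\|^2+\|c_1\|^2),\qquad G=\sum_{x\in\mathcal X}g(x).$$
Then $g(x)\ge\|x-c_1\|^2$, $G\ge2\Delta_1$ and $\mathbb E[G]=4\Delta_1$.

*Proposals* $e=(t_e,x_e,u_e)$ arrive at the times $t_e$ of a rate-one Poisson process. The point $x_e$ equals $x$ with probability $g(x)/G$, and $u_e$ is uniform in $(0,g(x_e)]$. Let $S_e$ consist of $c_1$ and the points of the proposals accepted before $e$.

The sampler of Shah et al. (2025) accepts $e$ exactly when $u_e\le\Delta(x_e,S_e)$. We keep their proposals and replace this test.

### 5.1 A Local Acceptance Rule

Let $\rho=6/5$. The *level* of $e$ is the integer $\ell$ with $\rho^{2\ell}<u_e\le\rho^{2\ell+2}$. Its *radius* is $r_e=\rho^\ell/6$. Thus
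$$6r_e<\sqrt{u_e}\le7.2\,r_e. \tag{3}$$

**Definition 5.1.** Let $f$ be a proposal earlier than $e$ with $\|x_f-x_e\|\le r_e$. We call $f$ a *blocker* of $e$ if it has lower level, and a *rival* of $e$ if it has the same level. Proceeding in time order:

- $e$ is a *leader* if it has no blocker and none of its rivals is a leader;
- $e$ is *accepted* if it is a leader and $x_e$ is at distance more than $r_e/10$ from $S_e$.

**Lemma 5.2.** *Let $\kappa=72^2$.*

1. *If $u_e\le\Delta(x_e,S_e)$, then $e$ is accepted.*
2. *If $e$ is accepted, then $u_e\le\kappa\,\Delta(x_e,S_e)$.*
3. *A pair $(x,u)$ that would be rejected at some time would be rejected at every later time.*

*Proof.* We show by induction on time that, once $e$ has been processed, some center lies within $6r_e$ of $x_e$. A leader has a center within $r_e/10$. A proposal with a leader among its rivals therefore has one within $1.1r_e$. A proposal with a blocker $f$ has one within $r_e+6r_f\le r_e+5r_e$.

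If $e$ is rejected, this center belongs to $S_e$. Then $\Delta(x_e,S_e)\le36r_e^2<u_e$, which proves item 1. Item 2 follows from (3). Item 3 holds because blockers, leaders and centers never disappear. ∎

For a leader $e$, let $F(e)$ consist of $e$ and all earlier leaders $f$ of higher level with $\|x_f-x_e\|\le r_f/2$.

**Lemma 5.3.** *The set $F(e)$ contains at most one proposal of each level. Together with $c_1$, it determines whether $e$ is accepted.*

*Proof.* If two members had the same level, the later one would have a leader as a rival. This is impossible.

Now let $f\in F(e)$, and let $f'$ be a leader earlier than $f$ with $\|x_{f'}-x_f\|\le r_f/10$. Since $f$ is a leader, $f'$ has higher level than $f$. Hence
$$\|x_{f'}-x_e\|\le r_f/10+r_f/2=\rho r_f/2\le r_{f'}/2,$$
so $f'\in F(e)$.

Thus every proposal whose acceptance could cause a member of $F(e)$ to be rejected is itself in $F(e)$. Applying the distance test to $F(e)$ alone, in time order and starting from $\{c_1\}$, gives the correct decisions. ∎

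### 5.2 Recognizing a Leader

> **Procedure** Leader$(e)$
>
> 1. Set $V\gets\{e\}$ and $t\gets t_e$. Let $\ell$ be the level of $e$.
> 2. While some proposal earlier than $t$ has level at most $\ell$ and lies within $r_e$ of a member of $V$:
>    - Let $f$ be the latest such proposal, and set $t\gets t_f$.
>    - If $f$ has level $\ell$, add it to $V$. Otherwise delete from $V$ all members within $r_e$ of $x_f$.
> 3. Go through $V$ in time order, marking each member that has no marked rival.
> 4. Return whether $e$ is marked.

**Lemma 5.4.** *The procedure decides whether $e$ is a leader. If it is, the number of its rivals is at most the number of iterations. Given $c_1$ and $e$, the probability of more than $\Lambda$ iterations is at most $\exp(-\Lambda/18)$, for every integer $\Lambda\ge1$.*

*Proof.* Every deleted member has a blocker. For a member that is never deleted, the loop visits all its blockers and rivals. So it has no blocker, and each of its rivals either was deleted or lies in the final $V$. By induction on time, the marked members are exactly the leaders in the final $V$. This proves the first two claims.

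For the last claim, reveal the Poisson process backwards from $t_e$. At any data point $x$, the values $u\in(0,g(x)]$ of level $\ell$ have measure at most $\rho^2-1=0.44$ times that of the values of lower level. Indeed, if level $\ell$ is possible at $x$, then all of $(0,\rho^{2\ell}]$ is possible too.

Hence, whatever has been revealed, the next iteration adds a member with probability at most $0.44/1.44<1/3$. Every other iteration deletes at least one member. For $V$ to be nonempty after $\Lambda$ iterations, at least half of them must be additions. The Azuma–Hoeffding inequality bounds the probability of this by $\exp(-2\Lambda/36)$. ∎

### 5.3 Implementation on the Disk

Let $\nu=n/\varepsilon$ and $\Lambda=\lceil C_0\ln\nu\rceil$ for a large constant $C_0$. Let $T_{\max}$ be the power of two in $[8k/\varepsilon,16k/\varepsilon)$. Define $\mathcal G$ to be the event that the proposals in $(0,T_{\max}]$ satisfy the following conditions.

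- **(a)** Leader$(e)$ makes at most $\Lambda$ iterations for every $e$.
- **(b)** Each interval $(j-1,j]$ with $j$ an integer contains at most $\Lambda$ proposals.
- **(c)** Every $u_e$ exceeds $2^{-\Lambda}G$.
- **(d)** Any two arrival times differ by more than $2^{-\Lambda}$.

Given $c_1$, the expected numbers of violations are at most $T_{\max}$ times $\exp(-\Lambda/18)$, $1/\Lambda!$, $n2^{-\Lambda}$ and $2^{-\Lambda}$, respectively. Therefore
$$\Pr[\neg\mathcal G\mid c_1]\le\nu^{-4}\le\varepsilon/4. \tag{4}$$
Since $u_e\le G$, condition (c) leaves a known range of $O(\Lambda)$ levels. The algorithm halts if it ever meets a violation of (a)–(c).

**Regenerating proposals.** We realize the process on the tape in two independent parts.

- For each unit interval in $(0,n]$, the tape specifies the arrival times and the random choices that draw each $(x_e,u_e)$. Any one of these proposals can be regenerated with $O(\log n)$ accesses.
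- After time $n$, the tape specifies a separate process of rate $g(x)/G$ for each position $x$ of the dataset. One access to $x$ then suffices to generate all its proposals, one after another.

For a *horizon* $T\le T_{\max}$, a *pass* generates all proposals up to time $T$, in some order.

We also use a virtual *table* of proposals up to time $T$. It has $\Lambda$ cells for each of the first $\min\{\lceil T\rceil,n\}$ unit intervals, holding the proposals of that interval. If $T>n$, it has one more cell for each position and level, holding the first such proposal after time $n$. Cells may be empty. The number of cells is
$$N_T=O(\Lambda\min\{\lceil T\rceil,n\}).$$
Reading a cell takes $O(\log n)$ accesses, and a pass takes $O(N_T\log n)$.

On $\mathcal G$, every leader up to time $T$ is in the table. To see this, suppose $f$ precedes $e$ and has the same point and level. Then $f$ is a rival of $e$, and every blocker or rival of $f$ is also one of $e$. Whether or not $f$ is a leader, $e$ is not.

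**Lemma 5.5.** *On $\mathcal G$, whether a given proposal $e$ with $t_e\le T$ is accepted can be decided with $O(\Lambda^3)$ passes and $O(\Lambda)$ stored proposals.*

*Proof.* Each search in Leader takes one pass, so a call takes at most $\Lambda+1$ passes. First check that $e$ is a leader.

For each higher level $\ell$, consider the level-$\ell$ proposals that precede $e$ and lie within $\rho^\ell/12$ of $x_e$. Each is a rival of all the later ones. By Lemma 5.4 and (a), a leader among them must be one of the first $\Lambda+1$. Collect these in one pass and call Leader on each.

Doing this level by level finds $F(e)$, and Lemma 5.3 applies. ∎

It would be too expensive to apply this test to every cell, so we filter first. Let $p=\lfloor M/(C_1\Lambda)\rfloor$, where $C_1$ is a constant large enough for the following procedure to store at most $M$ points. The choice of $C'$ ensures $p\ge1$.

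> **Procedure** List$(T)$
>
> 1. Keep $p$ slots. Refill each free slot with the next proposal in the table, while any remain.
> 2. In each round, read a fresh uniformly random cell. Each slot records its content if it is a new rival of the slot's proposal.
> 3. Discard a proposal once $\Lambda+1$ distinct rivals are recorded. If it survives $N_T$ rounds, move it to a buffer.
> 4. Whenever the buffer holds $p$ proposals, and once at the end, run Lemma 5.5 on all of them with shared passes. Report those that are accepted and empty the buffer.

Fix an optimal set of $k$ centers. Call $e$ *far* if $x_e$ is at distance more than $r_e/2$ from all of them. Let $Z_T$ be the number of far proposals up to time $T$.

**Lemma 5.6.** *Fix $c_1$ and proposals satisfying $\mathcal G$. Then* List$(T)$ *reports exactly the accepted proposals up to time $T$, once each. Its expected number of accesses is*
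$$\tilde O\big(N_T(1+(k+Z_T)/M)\big).$$

*Proof.* A leader has at most $\Lambda$ rivals, so it is never discarded. This proves correctness.

Let $D_e$ be the number of rivals of $e$ in the table. Put $\phi_e=\min\{1,2(\Lambda+1)/D_e\}$, with $\phi_e=1$ if $D_e=0$. If $D_e\ge2\Lambda$, each round finds a new rival with probability at least $D_e/(2N_T)$ until $e$ leaves its slot. So in all cases $e$ stays for at most $N_T\phi_e$ rounds in expectation. By Markov's inequality, it reaches the buffer with probability at most $\phi_e$.

Let $\Phi=\sum_e\phi_e$, summed over the table. All slots are full except during the last $N_T$ rounds. The expected number of rounds is thus at most $N_T(1+\Phi/p)$, and the expected number of batches is at most $1+\Phi/p$. This gives $\tilde O(N_T(1+\Phi/p))$ accesses.

To bound $\Phi$, group the proposals that are not far by level and nearest optimal center. There are $O(k\Lambda)$ groups. Within a group, each proposal is a rival of all later ones, so the $j$-th has $D_e\ge j-1$. Each group therefore contributes $O(\Lambda\log N_T)$, and $\Phi\le Z_T+\tilde O(k)$. ∎

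> **Algorithm** Local-RS$(\mathcal X,k,\varepsilon,M)$
>
> 1. Choose $c_1$ uniformly and output it.
> 2. For $T=1,2,4,\dots,T_{\max}$, count the proposals reported by List$(T)$. Stop when the count is at least $k-1$.
> 3. If the count reached $k-1$, bisect $(0,T]$ down to length at most $2^{-\Lambda}$. Keep the count below $k-1$ at the left endpoint and at least $k-1$ at the right endpoint. Set $T$ to the right endpoint.
> 4. Output the points reported by List$(T)$, up to a maximum of $k-1$.

The algorithm makes $O(\Lambda)$ calls to List. On $\mathcal G$, condition (d) shows that it outputs $c_1$ and the first $k-1$ accepted proposals. If fewer than $k-1$ are accepted by time $T_{\max}$, it outputs $c_1$ and all of those.

## 6 Analysis of Local-RS

Let $S^*$ consist of $c_1$ and the first $k-1$ accepted points, with no limit on time. Let $\tau$ be the time of the $(k-1)$-st acceptance. If there are fewer acceptances, then $S^*$ contains them all and $\tau=\infty$.

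### 6.1 The Process Without a Time Limit

**Lemma 6.1.** $\mathbb E[\Delta(\mathcal X,S^*)]\le8\kappa^2(\ln k+2)\Delta_k$.

*Proof.* If $\mathcal X$ has fewer than $k$ distinct points, Lemma 5.2 shows that each is eventually chosen exactly once, and the cost is zero. So assume otherwise, and let $S_j$ be the first $j$ centers.

For $j<k$, condition on the time of the $j$-th acceptance and on everything before it. Let $w_j(x)$ be the measure of the values $u\in(0,g(x)]$ for which $(x,u)$ would be accepted at that time. The next center has conditional distribution proportional to $w_j$. Set $w_k(x)=\Delta(x,S_k)$. Lemma 5.2 gives
$$\Delta(x,S_j)\le w_j(x)\le\kappa\Delta(x,S_j),\qquad w_{j+1}(x)\le w_j(x).$$

Call an optimal cluster *covered* if one of the first $j$ centers was drawn from it. Let $\mathcal H_j$ and $\mathcal U_j$ be the unions of the covered and the uncovered clusters. Conditioned on landing in a given cluster, the distribution proportional to $w_j$ is pointwise at most $\kappa$ times the one in item 2 of Lemma 3.1. Applying that lemma when each cluster is first hit gives
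$$\mathbb E[\Delta(\mathcal H_j,S_j)]\le8\kappa\Delta_k. \tag{5}$$

Let $a_j\ge k-j$ be the number of uncovered clusters, and let $W_j=a_j-(k-j)$. Define
$$\Psi_j=W_j\,w_j(\mathcal U_j)/a_j,$$
with $\Psi_j=0$ if $a_j=0$. Then $\Psi_1=0$ and $\Psi_k=\Delta(\mathcal U_k,S_k)$. For $j<k$ there are two cases.

- The next center lands in an uncovered cluster. Then $W_{j+1}=W_j$ and $a_{j+1}=a_j-1$. By Cauchy–Schwarz, the expected weight of this cluster is at least $w_j(\mathcal U_j)/a_j$. So $\Psi$ does not increase in expectation. If $a_j=1$, both potentials are zero.
- The next center lands in a covered cluster. This has probability $w_j(\mathcal H_j)/w_j(\mathcal X)$, and $\Psi$ increases by at most $w_j(\mathcal U_j)/a_j$.

The expected increase is therefore at most $\mathbb E[w_j(\mathcal H_j)]/(k-j)\le8\kappa^2\Delta_k/(k-j)$. Sum over $j<k$ and add (5) for $j=k$. ∎

### 6.2 Main Analysis

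*Proof of Theorem 2.2.* The bounds on memory and on the number of centers hold by construction.

**Solution quality.** Let $S(t)$ be the part of $S^*$ chosen by time $t$, and put
$$D(t)=\Delta(\mathcal X,S(t))\cdot\mathbf 1[\tau>t].$$
This function is nonincreasing. By item 1 of Lemma 5.2, centers join $S(t)$ at rate at least $D(t)/G$. Fewer than $k$ ever join, so
$$T_{\max}\,\mathbb E[D(T_{\max})\mid c_1]\le\int_0^{T_{\max}}\mathbb E[D(t)\mid c_1]\,dt\le kG .$$
Averaging over $c_1$ gives $\mathbb E[D(T_{\max})]\le4k\Delta_1/T_{\max}\le\varepsilon\Delta_1/2$.

On $\mathcal G$, the output is $S(T_{\max})$, whose cost is at most $\Delta(\mathcal X,S^*)+D(T_{\max})$. Off $\mathcal G$, the cost is at most $\Delta(\mathcal X,c_1)$. By (4) and Lemma 3.1, this case contributes at most $\varepsilon\Delta_1/2$ in expectation. Lemma 6.1 now gives
$$\mathbb E[\Delta(\mathcal X,S)]\le8\kappa^2(\ln k+2)\Delta_k+\varepsilon\Delta_1 .$$

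**Number of accesses.** Fix $c_1$ and put
$$T_1=\min\{T_{\max},\,2k\Lambda G/\Delta_k\},$$
with $T_1=T_{\max}$ if $\Delta_k=0$.

Before time $\tau$, acceptances occur at rate at least $\Delta_k/G$. If $\Delta_k>0$, each of the $k-1$ waiting times therefore exceeds $\Lambda G/\Delta_k$ with probability at most $\exp(-\Lambda)$. Hence, except with probability $2\nu^{-4}$, the event $\mathcal G$ holds and every call to List has horizon at most $T_1$.

The table always has $\tilde O(n)$ cells. Because of the halting rule, no run makes more than $\tilde O(n^2)$ accesses. The exceptional event thus contributes $O(1)$ to the expectation.

By (3), a far proposal has $u_e$ less than $208$ times the optimal cost of $x_e$. Therefore
$$\mathbb E[Z_{T_1}\mid c_1]\le208\,T_1\Delta_k/G=O(k\Lambda).$$
By Lemma 5.6, the $O(\Lambda)$ calls to List make $\tilde O(\min\{n,T_1\}(1+k/M))$ accesses in expectation, given $c_1$. Finally, $\mathbb E[G]=4\Delta_1$ implies
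$$\mathbb E[\min\{n,T_1\}]\le\min\{n,\ 16k/\varepsilon,\ 8\Lambda\beta(\mathcal X)k\}.\qquad∎$$

## 7 Conclusion

With norm-based preprocessing, a read-only disk and write-only output, the linear dependence on $\beta$ in the access count of RS-$k$-means++ cannot be improved by any algorithm, however much memory it has. When memory falls below $k$, the number of accesses must grow in inverse proportion to it. A local acceptance rule achieves this trade-off up to logarithmic factors in dimension $\Theta(\log k)$.

Three questions remain open. Can the exact $k$-means++ distribution be sampled within the same bounds? Can the re-readable random tape be replaced by a short seed? What is the right bound when blocks are so large that $n/B$ is the smallest term of $K$?
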